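\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mc}{\mathcal}

\title{The Time--Query Trade-off of Clustering\\ with Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Kushagra and Ben-David showed that $k$-means with a margin is NP-hard in the plane, that $O(k^2\log k+k\log n)$ same-cluster queries make it tractable, and that $O(\log n)$ queries do not. We determine what happens in between, in every fixed dimension $d\ge2$.

For every $L\ge1$, we find an optimal clustering with $O(k/L)$ queries in time $2^{O(L^{d-1})}$ times a polynomial. In particular, polynomial time is possible with $O(k/(\log n)^{1/(d-1)})$ queries, which is sublinear in the number of clusters. We then prove lower bounds for every margin below $\sqrt5$. Polynomial time requires $k^{1-1/d-o(1)}$ queries unless $\mathrm{P}=\mathrm{NP}$, and $k^{1-o(1)}$ queries unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If 3-SAT on formulas of size $m$ needs circuits of size $2^{m^{1-o(1)}}$, then the exponent $d-1$ is optimal along the whole trade-off. Under this assumption, efficient clustering in the plane has query complexity $k/(\log k)^{1+o(1)}$.
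\end{abstract}

\section{Introduction}

An expert who knows a good clustering of a data set can save an algorithm a great deal of search. The expert's attention is expensive, however. One would like to know how much computation each answer replaces.

Ashtiani, Kushagra and Ben-David \cite{AKB} introduced a model in which this question is precise. In their semi-supervised active clustering (SSAC) framework, an algorithm may ask whether two points share a cluster. Suppose that the answers follow an optimal $k$-means clustering of $n$ points with margin $\gamma>1$. They showed that $O(k^2\log k+k\log n)$ queries then suffice to find this clustering in polynomial time. They also constructed planar instances with margin $\sqrt{3.4}\approx1.84$ on which the problem is NP-hard. Since all possible answers to $O(\log k+\log n)$ queries can be tried in polynomial time, the problem stays hard with that many queries.

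These two bounds are exponentially far apart as functions of $k$. They also leave open whether the hardness disappears suddenly or gradually as the number of queries grows. We show that in fixed dimension it disappears gradually, at a rate set by the dimension.

\subsection{Contributions}

Fix $d\ge2$ and $\gamma>1$. We give a deterministic algorithm that asks at most $q$ queries, all in one batch, and finds an optimal $k$-means clustering in time
\begin{equation}\label{eq:curve}
\exp\Big(O\big(\min\{(k/q)^{d-1},\;k^{1-1/d}\}\big)\Big)
\end{equation}
times a polynomial in the input length.

Our lower bounds hold for every $\gamma<\sqrt5\approx2.24$ and allow adaptive queries. The table lists the consequences for polynomial time, where $\alpha>0$ is any constant.

\begin{center}
\begin{tabular}{lll}
\toprule
Number of queries & Enough for polynomial time? & Source\\
\midrule
$O(\log k+\log n)$ & no, unless $\mathrm P=\mathrm{NP}$ & \cite{AKB}\\
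$k^{1-1/d-\alpha}$ & no, unless $\mathrm P=\mathrm{NP}$ & Theorem \ref{thm:uniform}\\
$k^{1-\alpha}$ & no, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ & Corollary \ref{cor:ppoly}\\
$k/(\log k)^{1/(d-1)+\alpha}$ & no, under Hypothesis \ref{hyp} & Corollary \ref{cor:tight}\\
$O(k/(\log n)^{1/(d-1)})$ & yes & Corollary \ref{cor:upper}\\
$O(k^2\log k+k\log n)$ & yes & \cite{AKB}\\
\bottomrule
\end{tabular}
\end{center}

For randomized algorithms, read $\mathrm{RP}$ for $\mathrm P$ in the first two rows. Hypothesis \ref{hyp} says that 3-SAT on formulas of size $m$ has no circuits of size $2^{O(m^{1-\theta})}$ for any $\theta>0$. Under it, the exponent in \eqref{eq:curve} cannot be improved by any fixed power. In the plane, for example, the first $\sqrt k$ queries leave the running time at $\exp(k^{1/2-o(1)})$. After that, the logarithm of the running time is essentially $k/q$.

Trying all answers cannot prove the new lower bounds. Under $\mathrm P\neq\mathrm{NP}$ that method stops at logarithmically many queries. Even under stronger assumptions it stops at about $k^{1-1/d}$, where it becomes slower than our algorithm with no queries. We therefore need reductions that answer most of the queries themselves, without knowing a solution.

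\subsection{Related Work}

The closest lower bound after \cite{AKB} is due to Ailon, Bhattacharya, Jaiswal and Kumar \cite{ABJK}. Under the Exponential Time Hypothesis (ETH), they show that approximating $k$-means within a certain constant in polynomial time takes $k/\mathrm{polylog}\,k$ queries. Ergun et al.\ \cite{EFSWZ} prove a related bound for queries to a noisy predictor. These results concern unbounded dimension and make no margin promise. Bressan et al.\ \cite{BCLP20,BCLP21} recover clusterings under more general notions of margin. In that work the target need not optimize anything, so queries are needed to identify it. Here their only purpose is to save time.

Without queries or margin, exact $k$-means in fixed dimension has algorithms that are subexponential in $n$ \cite{Tan,Bless}. It is W[1]-hard in the parameter $k$ for $d\ge3$ \cite{BFX}, so the margin is essential to \eqref{eq:curve} unless $\mathrm{FPT}=\mathrm{W[1]}$.

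We do not assume ETH, since a refutation of it was announced in October 2026. As reported in \cite[Section 1.2]{BFX}, the announced algorithm has exponent $O(m(\log\log m)^2/\sqrt{\log m})$. This is compatible with Hypothesis \ref{hyp}. Moreover, the reduction behind our tight bound (Theorem \ref{thm:sum}) is unconditional, and can be combined with any circuit lower bound for 3-SAT.

Several of our tools are borrowed. The algorithm uses a greedy choice of balls in the style of Mettu and Plaxton \cite{MP}, the exponential grids of Har-Peled and Mazumdar \cite{HM}, and recursive division as in Frederickson \cite{Fre}. Our separator lemma adapts the random-sphere argument of \cite{SW,Har}. In the reduction, chains of points with two cheap pairings come from \cite{Vat,MNV,AKB}, and the layout follows the cube wiring idea of de Berg et al.\ \cite{BBKMZ}. Theorem \ref{thm:uniform} uses the classical difficulty of locating a violated equation in a Tseitin system on an expander \cite{Tse,Urq}. The greedy construction of advice in Theorem \ref{thm:sum} is familiar from the theory of bounded queries \cite{ABG}.

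\section{Problem Formulation}

\subsection{Center-based clustering}

The input is a multiset $X$ of $n$ rational points in $\mathbb R^d$ and an integer $k\ge2$. A $k$-clustering is a partition of $X$ into $k$ nonempty clusters. A cluster $C$ with mean $\mu(C)$ has cost
\begin{equation}\label{eq:cost}
\cost(C)=\sum_{x\in C}\|x-\mu(C)\|^2=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|^2 .
\end{equation}
A $k$-clustering is \emph{optimal} if it minimizes the total cost. This minimum is also the least cost of assigning the points to any $k$ centers in $\mathbb R^d$.

\subsection{The $\gamma$-margin property}

\begin{definition}[$\gamma$-margin \cite{AKB}]
A clustering has margin $\gamma$ if $\gamma\|x-\mu(C)\|<\|y-\mu(C)\|$ for every cluster $C$, every $x\in C$ and every $y\in X\setminus C$.
\end{definition}

Throughout, $d\ge2$ and $\gamma>1$ are fixed, and hidden constants may depend on them. Fix a rational $0<\epsilon\le\min\{1,\gamma-1\}$. Let $r(C)=\max_{x\in C}\|x-\mu(C)\|$ and $s(C)=\dist(C,X\setminus C)$. The margin and the triangle inequality give
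\begin{equation}\label{eq:sep}
s(C)>\epsilon\, r(C).
\end{equation}

\subsection{The algorithmic setup}

\begin{definition}[Solver]
A \emph{solver} receives $(X,k)$ and has access to an oracle holding an optimal $k$-clustering $\mc C^*$ with margin $\gamma$. A \emph{same-cluster query} names two points, and the oracle says whether $\mc C^*$ puts them together. For every such $X$, $k$ and $\mc C^*$, the solver must output an optimal $k$-clustering. A randomized solver must do so with probability at least $2/3$.
\end{definition}

This is the task in the query lower bound of \cite{AKB}. When there are ties, any optimal clustering is accepted. A solver with unlimited time thus needs no queries, and lower bounds require a complexity assumption.

A \emph{sparse formula of size $m$} is a CNF formula with at most $m$ variables and at most $m$ clauses, in which every clause has one to three literals and every variable occurs at most three times. Any 3-CNF formula can be made sparse with linear growth in size: replace the occurrences of each variable by copies tied together by a cycle of implications. So satisfiability of sparse formulas is NP-complete. The following assumption is used only in Corollary \ref{cor:tight}.

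\begin{hypothesis}\label{hyp}
There is no $\theta>0$ such that satisfiability of sparse formulas of size $m$ is decided by circuits of size $2^{O(m^{1-\theta})}$.
\end{hypothesis}

\section{An SSAC Algorithm with Few Queries}

After scaling and translating, we may assume that the points lie in $\mathbb Z^d\cap[0,2^h)^d$, where $h$ is polynomial in the input length. Then $1\le s(C)\le\sqrt d\,2^h$ for every $C\in\mc C^*$.

The algorithm cannot afford one query per cluster, so it must learn roughly where the clusters are on its own. In the first phase, it uses the optimality of $\mc C^*$ to find $k$ \emph{anchors} such that every cluster has an anchor nearby, at the scale of that cluster. This turns the problem into one of labeling cubes around the anchors, subject to local constraints. In the second phase, it uses queries to learn the labels on a small set that breaks the constraint graph into simple parts. In the third phase, it finds the other labels by dynamic programming. The objects involved are defined in the lemmas that follow.

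\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} \emph{Input:} $X$, $k$, the oracle, and a parameter $L\ge1$.

\smallskip
\textbf{Phase 1.} Compute the anchors $P$ (Lemma \ref{lem:anchor}), the relevant cells, the skeleton $S$, and the node set $W$ (Lemma \ref{lem:divide}).

\smallskip
\textbf{Phase 2.} Query the oracle to find the true label of each cell hosted by a node of $W$ (Lemma \ref{lem:label}).

\smallskip
\textbf{Phase 3.} Among the valid labelings that extend these labels and have $k$ clusters, find a cheapest one. Output its clustering.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:anchor}
In polynomial time and without queries, one can find a set $P\subseteq X$ with $|P|\le k$ such that $\dist(x,P)\le48s(C)/\epsilon$ for all $C\in\mc C^*$ and $x\in C$.
\end{lemma}

\begin{proof}
Put $R(C)=4s(C)/\epsilon$, and let $\rho(C)$ be the least power of two that is at least $R(C)$. Let $C'$ be a cluster at distance $s(C)$ from $C$. Since $s(C')\le s(C)$, inequality \eqref{eq:sep} gives
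\[
\|x-\mu(C')\|\le2r(C)+s(C)+r(C')\le R(C)\qquad\text{for all }x\in C.
\]
The diameter of $C$ is also at most $R(C)$.

Consider the closed balls $B(z,\rho)$ with $z\in X$ and with $\rho$ a power of two in $[1,8\sqrt d\,2^h/\epsilon]$. There are polynomially many. Call $|X\cap B(z,\rho)|\rho^2$ the \emph{mass} of the ball. Let $\lambda^*$ be the least mass of a ball $B(x,\rho(C))$ with $x\in C\in\mc C^*$. If it is attained at the cluster $C_0$, then $\lambda^*\ge|C_0|R(C_0)^2$.

We claim that if $B(z,\rho)$ has mass at least $\lambda^*$, then $B(z,3\rho)$ contains the mean of a cluster of $\mc C^*$. Suppose not, and move the center of $C_0$ to $z$. Assign the points of $B(z,\rho)$ to $z$. Each now pays at most $\rho^2$ in place of at least $4\rho^2$, which saves at least $3\lambda^*$. Assign the remaining points of $C_0$ to $\mu(C_0')$, which costs at most $\lambda^*$. This contradicts optimality.

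Given a threshold $\lambda$, scan the balls of mass at least $\lambda$ in order of nondecreasing radius. Keep a ball if its threefold enlargement is disjoint from those of the balls already kept. By the claim, at most $k$ balls are kept when $\lambda=\lambda^*$. Try every mass as a threshold, and take the least $\lambda$ for which at most $k$ balls are kept. Let $P$ be the set of their centers.

Since $\lambda\le\lambda^*$, every ball $B(x,\rho(C))$ with $x\in C$ is scanned. It is either kept or blocked by a kept ball of no larger radius. Hence $\dist(x,P)\le6\rho(C)\le12R(C)$.
\end{proof}

A \emph{cell} is a half-open dyadic cube $Q\subseteq[0,2^h)^d$ that meets $X$ and has side $\ell(Q)\ge1/4$. The cells form a rooted tree of polynomial size. Let $A$ be the least power of two that is at least $288\sqrt d/\epsilon$. A cell is \emph{relevant} if $\dist(Q,P)\le A\,\ell(Q)$. Ancestors of relevant cells are relevant. Two cells are \emph{close} if their sides differ by a factor of at most $A$ and their distance is at most $A$ times the smaller side. Each cell is close to $O(1)$ cells, including itself and its parent.

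A \emph{labeling} gives each relevant cell $Q$ one of $O(1)$ labels: $\uparrow$, $\downarrow$, or a set $F\ni Q$ of pairwise close relevant cells. The labeling is \emph{valid} if the following hold.
\begin{enumerate}
\item The root is not labeled $\downarrow$.
\item A cell labeled $\uparrow$ has side greater than $1/4$. All its children are relevant, and none is labeled $\downarrow$.
\item Every relevant child of a cell not labeled $\uparrow$ is labeled $\downarrow$.
\item If a cell is labeled $F$, then so is every member of $F$.
\end{enumerate}
In a valid labeling, every point of $X$ lies in exactly one cell labeled by a set. Each set $F$ in use defines a cluster, namely the points in its cells. So a valid labeling defines a clustering of $X$. Each validity constraint involves one cell or two close cells.

\begin{lemma}\label{lem:label}
Some valid labeling, which we call the true labeling, defines $\mc C^*$. The true label of any relevant cell can be found in polynomial time with $O(1)$ non-adaptive queries.
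\end{lemma}

\begin{proof}
Let $3Q$ be the closed cube concentric with $Q$ and of side $3\ell(Q)$. Call $Q$ \emph{pure} if $X\cap3Q$ lies in one cluster of $\mc C^*$. The root is impure, cells of side $1/4$ are pure, and children of pure cells are pure. Call the maximal pure cells \emph{pieces}. They partition $X$.

Let $Q$ be a piece containing a point $x$ of the cluster $C$. Its parent is impure, so $s(C)\le6\sqrt d\,\ell(Q)$. On the other hand, $3Q$ contains $B(x,\ell(Q))$, and some point outside $C$ is within $2r(C)+s(C)\le3s(C)/\epsilon$ of $x$. Therefore
\[
\frac{s(C)}{6\sqrt d}\le\ell(Q)\le\frac{3s(C)}{\epsilon}.
\]
By Lemma \ref{lem:anchor}, every piece is relevant. So is every impure cell, being an ancestor of a piece. Two pieces of $C$ have side ratio at most $18\sqrt d/\epsilon$ and distance at most $2s(C)/\epsilon$, so they are close. Label the impure cells $\uparrow$, each piece by the set of all pieces of its cluster, and the other relevant cells $\downarrow$. This labeling is valid and defines $\mc C^*$.

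We can test with $O(1)$ queries whether a given $Y\subseteq X$ lies in one cluster. If its diameter $D$ is zero, it does. Otherwise, extend a diametral pair to a maximal subset $Y'\subseteq Y$ with pairwise distances at least $\epsilon D/2$. By volume, $|Y'|=O(1)$. Query all pairs in $Y'$. If $Y'$ lies in one cluster $C$, then $r(C)\ge D/2$, so $s(C)>\epsilon D/2$. Every point of $Y$ is within $\epsilon D/2$ of $Y'$, and hence $Y\subseteq C$.

To find the true label of $Q$, test the purity of all cells close to $Q$ and of their parents. Also compare one point of $Q$ with one point of each cell close to $Q$. These answers determine the label.
\end{proof}

We now describe the graph formed by the constraints. Let $J$ be least with $A^J\ge\sqrt d\,2^h$. Put $P_0=P$. For $1\le j\le J$, let $P_j$ be a maximal subset of $P_{j-1}$ with pairwise distances at least $A^j$. Every anchor is within $2A^j$ of $P_j$. The \emph{skeleton} $S$ has a node $(p,j)$, of \emph{level} $j$, for each $p\in P_j$. Distinct nodes $(p,i)$ and $(p',j)$ are adjacent when
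\[
|i-j|\le1\quad\text{and}\quad\|p-p'\|\le A^{\min\{i,j\}+3}.
\]

For a relevant cell $Q$, let $j\ge0$ be least with $A^j\ge\ell(Q)$, and let $p$ be a point of $P_j$ nearest to $Q$. We say that $(p,j)$ \emph{hosts} $Q$. Since $\dist(p,Q)\le2A^{j+1}$, each node hosts $O(1)$ cells. If close cells have hosts $(p,i)$ and $(p',j)$ with $i\le j$, then $j\le i+1$ and
\[
\|p-p'\|\le4A^{j+1}+2\sqrt d\,A^j+A^{j+1}\le A^{i+3}.
\]
Thus close cells have equal or adjacent hosts.

The skeleton may have far more than $k$ nodes. The next lemma, proved in Appendix \ref{app:sep}, shows that this does not affect the cost of breaking it up.

\begin{lemma}\label{lem:divide}
For every $L\ge1$, one can find in polynomial time a set $W$ of $O(k/L)$ nodes and a tree decomposition of $S-W$ of width $O(L^{d-1})$. There is a constant $c_0$ such that $W=\emptyset$ whenever $L\ge c_0k^{1/d}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
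Algorithm 1 is a deterministic solver. It asks $O(k/L)$ non-adaptive queries, and none if $L\ge c_0k^{1/d}$. Its running time is $2^{O(L^{d-1})}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
The query bound follows from Lemmas \ref{lem:label} and \ref{lem:divide}. Every labeling considered in Phase 3 defines a $k$-clustering, and the true labeling is among them. So the output is optimal.

To carry out Phase 3, replace each node in the tree decomposition of $S-W$ by the cells it hosts. The bags have size $O(L^{d-1})$, and any two close cells whose labels are still unknown share a bag. Charge the cost of the cluster defined by $F$, and one unit of cluster count, to the first cell of $F$ in a fixed order. Both totals are then sums of terms that depend on one label each. The standard dynamic program, with a table indexed by the labels in a bag and a count up to $k$, has the stated running time. All costs are multiples of $1/n!$, so exact arithmetic takes polynomial time.
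\end{proof}

Taking $L$ proportional to $\min\{k/q,k^{1/d}\}$, and at least $1$, gives \eqref{eq:curve}. Taking $L=(\log n)^{1/(d-1)}$ gives the following.

\begin{corollary}\label{cor:upper}
There is a polynomial-time solver that asks $O(k/(\log n)^{1/(d-1)})$ queries.
\end{corollary}

\section{Hardness Results}

In this section $1<\gamma<\sqrt5$.

\subsection{A Local Reduction to Euclidean $k$-means with Margin}

Our query bounds need a reduction with two properties beyond NP-hardness. It must use few clusters, and each answer of the oracle must depend on only a few variables.

\begin{theorem}\label{thm:reduction}
There is a function $\kappa(m)=O(m^{d/(d-1)})$ with the following property. From a sparse formula $\varphi$ of size $m$, one can compute in polynomial time a set $X_\varphi\subseteq\frac1{12}\mathbb Z^d$, an integer $k_\varphi\le\kappa(m)$ with $|X_\varphi|\le3k_\varphi$, and a number $\Lambda_\varphi$, such that:
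\begin{enumerate}
\item Some $k_\varphi$-clustering of $X_\varphi$ costs at most $\Lambda_\varphi$ if and only if $\varphi$ is satisfiable.
\item If $\varphi$ is satisfiable, every optimal $k_\varphi$-clustering has margin $\gamma$.
\item Each satisfying assignment $a$ determines an optimal clustering $\mc C_a$. A same-cluster query to $\mc C_a$ can be answered in polynomial time by reading at most six variables of $a$.
\end{enumerate}
\end{theorem}

\subsubsection{Overview of the proof}

We first turn $\varphi$ into a vertex cover instance drawn in a small grid. We then replace each vertex by a triangle of points and each edge by a chain of points. The cheapest clusterings use only whole triangles, consecutive pairs and singletons, and the triangles that they use form a vertex cover. The distances are chosen so that all satisfying assignments give exactly the same cost.

We use two published facts.

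\paragraph{Routing \cite{ACG}.} For fixed $d$, every permutation of the grid $[g]^{d-1}$ can be carried out in $O(g)$ rounds. Each round swaps the contents of some disjoint pairs of adjacent positions. The rounds can be computed in polynomial time.

\paragraph{Crossover \cite[proof of Theorem 2.7]{GJS}.} There is a plane graph with four terminals $u,v,u',v'$, in this order on its outer face, with two properties. No minimum vertex cover contains both $u$ and $u'$, or both $v$ and $v'$. For each choice of one of $u,u'$ and one of $v,v'$, some minimum vertex cover contains both chosen terminals.

\subsubsection{Reduction design}

\paragraph{The graph.} Let $g=O(m^{1/(d-1)})$ be a multiple of three with $g^{d-1}\ge3m$. Divide $[g]^{d-1}$ into triples that are consecutive along the first axis, and regard the $d$-th axis as vertical. Give each variable a triple at the bottom, holding its occurrences with the positive ones first. Give each clause a triple at the top. Route each occurrence from its variable to its clause, using one horizontal layer per round. It traces a \emph{wire} through a box of volume $O(g^d)$.

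We place three kinds of gadgets. A variable is an edge whose ends represent its two literals. A clause is a clique with one vertex per occurrence. Wherever two wires swap, we place a crossover. One wire enters it at $u$ and leaves at $u'$, and the other enters at $v$ and leaves at $v'$. Each wire runs upward from its literal to its clause vertex. Each stretch of wire between consecutive gadgets is a single edge, called a \emph{link}. Call this graph $H_\varphi$.

The gadgets and swaps occupy disjoint two-dimensional axis-parallel rectangles, each containing one of finitely many plane pictures. Elsewhere the wires are vertical. To \emph{split} a vertex $v$, replace it by a path $v'v^\circ v''$ and distribute its edges between $v'$ and $v''$. By splitting repeatedly, in a way that respects the cyclic order of the edges, we keep each picture plane and make all degrees at most three. Call the result $G_\varphi$. Let $\tau_\varphi$ be the sum of the vertex cover numbers of the gadgets of $H_\varphi$, plus the number of splits.

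Fix once and for all a redrawing of each of the finitely many pictures with axis-parallel polygonal edges, rational bends and vertices, and the same boundary attachments. After scaling by a constant, the vertices of $G_\varphi$ lie in $\mathbb Z^d$, and its edges are internally disjoint lattice paths of total length $O(g^d)$. At each vertex the edges leave within one coordinate plane. Their directions are therefore among $e,-e,f$ for two perpendicular axis directions $e$ and $f$.

\paragraph{The points.} Scale the drawing by $1000$. We now place the points and give each a \emph{potential} $w\ge0$, which is used only in the analysis. Replace a vertex at position $o$ by six points:
\[
\begin{array}{lll}
\text{three \emph{corners}:}& o\pm9e,\quad o+15f,& w=88;\\
\text{three \emph{ports}:}& o\pm29e,\quad o+35f,& w=0.
\end{array}
\]
The corners form the \emph{triangle} of the vertex, with squared sides $324$, $306$ and $306$. Each corner and its port form a \emph{step} of length $20$. All three ports are present even if the degree is less than three.

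An edge of $G_\varphi$ now runs from one port to another along straight segments of integer length at least $930$. For a segment of length $\ell$, choose an integer $j$ with $\ell-24j\in[240,288]$, and put $\sigma=(\ell-24j)/12\in[20,24]$. Place points that cut the segment into $\lfloor j/2\rfloor$ steps of length $24$, then twelve steps of length $\sigma$, then $\lceil j/2\rceil$ steps of length $24$. The thirteen points of the middle part have potentials alternating between $0$ and $288-\sigma^2/2$, starting and ending with $0$. The other points of the segment have potential $0$.

At least two consecutive values of $j$ are available, so we can make the number of steps along each edge even. An edge $\eta$ then becomes a chain $x_0,\dots,x_{2t_\eta}$ from one corner to another. This completes $X_\varphi$. Writing $w(Y)$ for the total potential of $Y$, we set
\begin{align*}
k_\varphi&=\tau_\varphi+\sum_\eta t_\eta+\#\{\text{unused ports}\},\\
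\Lambda_\varphi&=288(|X_\varphi|-k_\varphi)-w(X_\varphi).
\end{align*}
The chains and the unused corner--port steps partition $X_\varphi$. Hence $|X_\varphi|\le3k_\varphi=O(g^d)$.

A \emph{tile} is a triangle, the two ends of a step, or a single point of potential zero. A \emph{tiling} is a partition into tiles.

\begin{lemma}\label{lem:tile}
Let $X$ be a union of translates of sets $X_\varphi$ and of single points of potential zero, with these parts at mutual distance at least $1000$. Every $k$-clustering of $X$ costs at least $288(|X|-k)-w(X)$, with equality if and only if it is a tiling. Every tiling of $X$ has margin $\gamma$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Every tiling of $X_\varphi$ has at least $k_\varphi$ tiles. If one has exactly $k_\varphi$, then $\varphi$ is satisfiable. Each satisfying assignment $a$ determines a tiling $\mc C_a$ with $k_\varphi$ tiles, for which a query can be answered in polynomial time by reading at most six variables of $a$.
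\end{lemma}

Theorem \ref{thm:reduction} follows at once from these lemmas, which are proved in Appendix \ref{app:red}.

\subsection{Lower Bounds on the Number of Queries}

Whenever we simulate a solver, we stop it if it exceeds its time or query bound. Our first result hides the satisfying assignment in one of many places and makes that place hard to find.

\begin{theorem}\label{thm:uniform}
Let $0<\alpha<1-1/d$. If a deterministic polynomial-time solver asks at most $k^{1-1/d-\alpha}$ queries, then $\mathrm P=\mathrm{NP}$. If a randomized one does, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a sparse formula of size $m$. Let $N=2^\nu$ be the least power of two that is at least $m^{2/\alpha}$, and let $\Gamma$ be the $\nu$-dimensional hypercube graph. Introduce a bit $z_e$ for each edge $e$ of $\Gamma$, and an assignment $a_v$ to the variables of $\varphi$ for each vertex $v$. Let $\chi(v)$ be $1$ at the origin and $0$ elsewhere. At every vertex $v$, require that
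\begin{equation}\label{eq:tseitin}
\bigoplus_{e\ni v}z_e=\chi(v)\qquad\text{or}\qquad a_v\text{ satisfies }\varphi .
\end{equation}
The parity equations sum to $0=1$. So these requirements can be met if and only if $\varphi$ is satisfiable.

Write each requirement as a circuit of size $O(m+\nu)$, introduce a variable for each gate, and make the resulting 3-CNF formula sparse. This gives a sparse formula $\psi$ of size $O(N(m+\nu))$. In a satisfying assignment, each variable of $\psi$ is an easily computed function of the \emph{view} $(a_v,(z_e)_{e\ni v})$ of a single vertex $v$. We run the solver on $(X_\psi,k_\psi)$. For large $m$, its query bound is
\[
q=O\big((N(m+\nu))^{1-\alpha}\big)\le\frac N{36\nu}.
\]
We accept if its output is a $k_\psi$-clustering of cost at most $\Lambda_\psi$. We never accept an unsatisfiable $\varphi$.

Suppose now that $a^*$ satisfies $\varphi$. A \emph{state} is a pair $(u,z)$ such that $z$ violates the parity equation at $u$ and nowhere else. One state consists of the origin and $z=0$. Flipping the bits along a path from $u$ to $u'$ maps the states at $u$ bijectively to the states at $u'$. Each state extends to a solution of \eqref{eq:tseitin}, with $a_u=a^*$ and $a_v=0$ for $v\ne u$. By Theorem \ref{thm:reduction}, each state thus defines a legal oracle, whose answer to a query is found by \emph{inspecting} at most six views. Our simulation answers in the same way, but takes $a_v=0$ for all $v$. It agrees with that oracle as long as $u$ is not inspected.

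Let $F_i$ be the set of edges incident to the first $i$ inspected vertices, so that $|F_i|\le6q\nu\le N/6$. In the hypercube, every set $Y$ of at most $N/2$ vertices has at least $|Y|$ outgoing edges. Hence $\Gamma-F_i$ has a component $K_i$ with more than $N/2$ vertices. Otherwise some union of components would have between $N/4$ and $N/2$ vertices, and all its outgoing edges would lie in $F_i$. The same inequality gives $N-|K_i|\le|F_i|\le N/6$. The sets $K_i$ are nested, and $K_i$ contains none of the first $i$ inspected vertices.

For a deterministic solver, start from any state and keep $u$ in the large component. Just before the $i$-th inspection, move $u$ into $K_i$ by flipping a path of $\Gamma-F_{i-1}$. This changes no view inspected earlier. The oracle of the final state is consistent with all the answers given. So the solver outputs an optimal clustering, and we accept.

For a randomized solver, sample a uniformly random state by linear algebra over $\mathbb F_2$, and never change it. Condition on the solver's coins and the first $i-1$ inspected views. These determine $K_{i-1}$ and $K_i$. By the path-flipping bijection, all vertices of $K_{i-1}$ are equally likely to be $u$. So the conditional probability that $u\in K_{i-1}\setminus K_i$ is at most $2|K_{i-1}\setminus K_i|/N$. Summing over $i$, the vertex $u$ leaves the large component with probability at most $(2/N)(N/6)=1/3$. Hence we accept with probability at least $2/3-1/3$.
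\end{proof}

To go beyond $k^{1-1/d}$ queries, we give the solver many independent formulas at once, so that it must solve a typical one with little help. The instances used have at most $3k$ points, with coordinates in $\frac1{12}\mathbb Z$ of magnitude $O(k)$. Let $q(k)$ and $T(k)\ge k$ bound a solver's queries and running time on such instances. We take $\kappa(m)\ge m$.

\begin{theorem}\label{thm:sum}
For every solver, possibly randomized, and every $k\ge\kappa(m)$, satisfiability of sparse formulas of size $m$ is decided by a circuit of size
\[
2^{6\kappa(m)q(k)/k}\cdot T(k)^{O(1)} .
\]
\end{theorem}

\begin{proof}
Put $M=\lfloor k/\kappa(m)\rfloor$ and $b=\lfloor3q(k)/M\rfloor\le6\kappa(m)q(k)/k$. Given formulas $\varphi_1,\dots,\varphi_M$, place the \emph{blocks} $X_{\varphi_1},\dots,X_{\varphi_M}$ and $k-\sum_ik_{\varphi_i}$ single points in a row, as in Lemma \ref{lem:tile}. By Lemma \ref{lem:cover}, this set has a tiling with $k$ tiles if and only if all the formulas are satisfiable. In that case the optimal $k$-clusterings are exactly these tilings, and they have margin $\gamma$.

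Let $\Phi$ be the set of satisfiable sparse formulas of size $m$. For each $\varphi\in\Phi$, fix a tiling of $X_\varphi$ with $k_\varphi$ tiles. When all the $\varphi_i$ are in $\Phi$, let the oracle hold the union of their fixed tilings and the single points.

A \emph{context} consists of an index $i$, formulas $\varphi_j\in\Phi$ for $j\ne i$ with their fixed tilings, and a string of coins for the solver. It \emph{serves} $\varphi\in\Phi$ if, when $\varphi_i=\varphi$, the solver succeeds and asks at most $b$ queries with both points in block $i$.

Let $\Phi'\subseteq\Phi$ be nonempty. Choose $\varphi_1,\dots,\varphi_M\in\Phi'$, the index $i$ and the coins uniformly and independently. The run does not depend on $i$, so the expected number of queries within block $i$ is at most $q(k)/M$. By Markov's inequality, this number exceeds $b$ with probability at most $1/3$. The context therefore serves $\varphi_i$ with probability at least $1/3$. Since $\varphi_i$ is independent of the context, some fixed context serves at least a third of $\Phi'$. Apply this repeatedly to the formulas not yet served. As $|\Phi|=2^{O(m\log m)}$, we obtain $O(m\log m)$ contexts that together serve all of $\Phi$.

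Build these contexts into a circuit. On input $\varphi$, the circuit simulates the solver with $\varphi_i=\varphi$, once for each context and each string of $b$ bits. It answers queries within block $i$ from the string, and abandons the run if the string is exhausted. It answers queries within another block from the stored tiling. Every other query about two distinct points has the answer ``no''. The circuit accepts if some run outputs a tiling with $k$ tiles.

Such a tiling exists only if $\varphi$ is satisfiable. If $\varphi$ is satisfiable, one is produced by a context that serves $\varphi$ together with the correct string.
\end{proof}

\begin{corollary}\label{cor:ppoly}
Let $0<\alpha<1$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time solver asks at most $k^{1-\alpha}$ queries.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sum} with $k=\lceil\kappa(m)^{1/\alpha}\rceil$.
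\end{proof}

\begin{corollary}\label{cor:tight}
Assume Hypothesis \ref{hyp}, and let $0<\beta<1$. Let $L(k)\to\infty$, with $L(k)\le k^{1/d}$ and $L(k+1)\le2L(k)$ for large $k$. Then no solver satisfies, for all large $k$,
\[
q(k)\le k/L(k)\qquad\text{and}\qquad T(k)\le2^{L(k)^{d-1-\beta}} .
\]
In particular, for every $\alpha>0$:
\begin{itemize}
\item no polynomial-time solver asks at most $k/(\log k)^{1/(d-1)+\alpha}$ queries;
\item for $0<a\le1/d$, no solver asks at most $k^{1-a}$ queries and runs in time $2^{k^{a(d-1)-\alpha}}$ times a polynomial.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose there is such a solver, and put $\theta=\beta/(d(d-1))$. For large $m$, take the least $k$ with $L(k)\ge m^{1/(d-1)+\theta}$. Then $L(k)\le2m^{1/(d-1)+\theta}$ and $k\ge L(k)^d\ge\kappa(m)$. Moreover,
\[
\frac{\kappa(m)q(k)}k=O(m^{1-\theta}),\qquad
\log T(k)=O\big(m^{1-\beta/(d-1)+\theta(d-1)}\big)=O(m^{1-\theta}).
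\]
Theorem \ref{thm:sum} gives circuits of size $2^{O(m^{1-\theta})}$, contrary to the hypothesis. For the two special cases, take $L(k)=(\log k)^{1/(d-1)+\alpha}$ or $L(k)=k^a$, with $\beta$ small enough.
\end{proof}

The polynomial-time lower bounds also hold in the regime $k=\Theta(n^\delta)$ considered in \cite{AKB}, for any $0<\delta<1$. It suffices to repeat every point the same polynomial number of times, which preserves the optimal centers and the margin.

\section{Conclusions and Future Directions}

For $k$-means with a margin in $\mathbb R^d$, reducing the number of queries from $k$ to $k/L$ costs a factor of $2^{O(L^{d-1})}$ in time. Under Hypothesis \ref{hyp}, the exponent $d-1$ cannot be lowered for margins below $\sqrt5$. Our algorithm is deterministic and non-adaptive, so neither randomness nor interaction improves this exponent. Under the same hypothesis, the query bound of \cite{AKB} can be improved, for an expert who holds an optimal clustering in the plane, to $k/(\log k)^{1+o(1)}$ and no further.

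Three questions remain. We do not know whether $\mathrm P\ne\mathrm{NP}$ alone gives a lower bound above $k^{1-1/d}$. We have not tried to maximize the margin $\sqrt5$, which comes from the right-angled bends in our chains. Finally, the constants in our algorithm grow very quickly with $d$ and $1/(\gamma-1)$, and the correct dependence on these parameters is open.

\appendix

\section{Proof of Lemma \ref{lem:divide}}\label{app:sep}

The \emph{column} of an anchor $p$ is the path formed by the nodes $(p,j)$. Let $\mathrm{top}(p)$ be its highest level. An edge between different columns is a \emph{cross edge}, and its ends are \emph{busy}.

There are $O(k)$ busy nodes. Indeed, consider a cross edge between $(p,i)$ and $(p',j)$ with $\mathrm{top}(p)\le\mathrm{top}(p')$. Both anchors belong to $P_{\mathrm{top}(p)}$, so $A^{\mathrm{top}(p)}\le\|p-p'\|\le A^{i+3}$. Thus every cross edge has an end among the four highest nodes of some column. By volume, $S$ has bounded degree, and the bound follows.

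Let $S^\circ$ be the graph on the busy nodes that consists of the cross edges and an edge between each two consecutive busy nodes of a column.

\begin{lemma}\label{lem:sep}
There is a constant $K$ with the following property. For every set $U$ of $N$ busy nodes, one can find in polynomial time a set $Z\subseteq U$ of size $O(N^{1-1/d})$ such that each component of $S^\circ[U]-Z$ has at most $(1-1/K)N$ nodes.
\end{lemma}

\begin{proof}
By volume, there is a constant $K_0\ge1$ such that, for all $p\in P$ and all $j$, the ball $B(p,2A^j)$ contains at most $K_0$ points of $P_j$, and its anchors can be covered by $K_0$ balls of radius $A^{j-1}$ centered at anchors. Put $K=4K_0$. If $N<K$, take $Z=U$. Otherwise write
\[
U(p,j,\rho)=\{(p',i)\in U:\ i\le j,\ \|p'-p\|\le\rho\}.
\]
Let $j$ be the least level at which some $p\in P$ has $|U(p,j,A^j)|\ge N/K$, and fix such a $p$. Level $J$ qualifies, so $j$ exists. Counting level $j$ and the lower levels separately, minimality gives
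\[
|U(p,j,2A^j)|\le K_0+K_0N/K\le N/2 .
\]

Choose $\rho$ uniformly from $[A^j,2A^j]$ and put $I=U(p,j,\rho)$. Let $Z$ consist of the nodes of $I$ with a neighbor in $U\setminus I$. Since $N/K\le|I|\le N/2$, the components of $S^\circ[U]-Z$ are small enough. It remains to bound $|Z|$.

Let $(p',i)\in Z$, and consider a neighbor of it in $U\setminus I$. Suppose first that this neighbor has level above $j$. Then either the edge is a cross edge and $i=j$, or the edge lies within a column. In both cases $p'\in P_j$, and $(p',i)$ is the highest busy node of level at most $j$ in its column. There are at most $K_0$ such nodes.

Otherwise the neighbor's anchor lies outside $B(p,\rho)$. The edge is then a cross edge, and $\rho-A^{i+3}<\|p'-p\|\le\rho$. For a fixed node of level $i=j-t$, this has probability at most $A^{3-t}$. By volume, $U(p,j,2A^j)$ has $O(\min\{N,A^{td}\})$ nodes of that level. Hence
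\[
\mathbb E|Z|\le K_0+O\Big(\sum_{t\ge0}\min\{N,A^{td}\}A^{-t}\Big)=O(N^{1-1/d}).
\]
Here we used $d\ge2$: the terms increase geometrically until $A^t$ reaches $N^{1/d}$, and decrease geometrically afterwards. At most $k$ different sets $I$ arise, so we can try them all.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:divide}]
Starting from $S^\circ$, apply Lemma \ref{lem:sep} to any component with more than $L^d$ nodes, and move its separator into $W$. Repeat until no such component remains. If $L^d$ is at least the number of busy nodes, then $W=\emptyset$.

Pay for the separator of an $N$-node component by charging $O(N^{-1/d})$ to each of its nodes. The components in which a given node is charged shrink geometrically and all have more than $L^d$ nodes. So its total charge is $O(1/L)$, and $|W|=O(k/L)$.

Now continue the recursion inside each component of $S^\circ-W$, without adding to $W$. Give each recursive call a bag consisting of its own separator and those of its ancestors within that component. This is a tree decomposition. Its width is bounded by a geometric series with sum $O(L^{d-1})$.

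A node that is not busy is adjacent only to the nodes directly above and below it in its column. So $S-W$ arises from $S^\circ-W$ by subdividing edges and adding pendant or isolated paths. The decomposition extends to these paths with bags of size at most three.
\end{proof}

\section{Proofs of Lemmas \ref{lem:tile} and \ref{lem:cover}}\label{app:red}

Call two points \emph{adjacent} if they form a step or a side of a triangle. The adjacency graph has maximum degree three. Its only cycles of length at most five are the triangles, which are pairwise disjoint.

Parts of the drawing that do not meet at a bend or a vertex give points at distance at least $930$. Non-adjacent points on a common line of the drawing are at distance at least $38$. Across a bend, their squared distance is at least $24^2+24^2=1152$. On perpendicular arms of a vertex, it is at least $\min\{29^2+15^2,\,9^2+35^2\}=1066$. So every non-adjacent pair has squared distance at least $1066$.

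\begin{proof}[Proof of Lemma \ref{lem:tile}]
For the cost bound, it suffices to show that every nonempty $C\subseteq X$ satisfies
\begin{equation}\label{eq:dual}
\cost(C)+w(C)\ge288(|C|-1),
\end{equation}
with equality exactly for tiles. Suppose first that the points of $C$ are pairwise adjacent.
\begin{itemize}
\item For a single point, \eqref{eq:dual} reads $w\ge0$.
\item A step of length $\ell$ has cost $\ell^2/2$ and total potential $288-\ell^2/2$, so equality holds.
\item A side of a triangle gives at least $306/2+176=329>288$.
\item A triangle gives $(324+306+306)/3+264=576$, so equality holds.
\end{itemize}

Now suppose that $C$ contains a non-adjacent pair. Call $\|x-y\|^2-576$ the \emph{excess} of the pair $\{x,y\}$. By \eqref{eq:cost}, $\cost(C)>288(|C|-1)$ as soon as the total excess in $C$ is positive. The excess is at least $490$ for a non-adjacent pair, at least $-176$ for a step, and at least $-270$ for a side. The three sides of a triangle total $-792$.
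\begin{itemize}
\item If $|C|=2$, the total is at least $490$.
\item If $|C|=3$, then $C$ contains at most one side. The total is at least $490-270-176>0$.
\item If $|C|=4$ and $C$ contains a triangle, the fourth point is adjacent to at most one corner. The total is at least $2\cdot490-792-176>0$.
\item If $|C|=4$ and $C$ contains no triangle, at most three of the six pairs are adjacent. If $|C|=5$, then $C$ spans at most one cycle, so at most five of the ten pairs are adjacent. In both cases the total is positive, because $490>270$.
\item If $|C|\ge6$, each point of $C$ is adjacent to at most three others and non-adjacent to at least two. The total is positive, because $2\cdot490>3\cdot270$.
\end{itemize}
This proves \eqref{eq:dual} and identifies the cases of equality.

For the margin, we check that every point outside a tile is at distance at least $\sqrt5$ times its radius from its mean. A singleton has radius zero and satisfies the margin condition trivially. A triangle has mean $o+5f$ and squared radius $106$, and every other point is at squared distance at least $29^2+5^2=866$ from the mean. A step has radius $r\le12$, and there are three kinds of nearby outside points.
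\begin{itemize}
\item A point on the same line is at distance at least $r+18\ge2.5r$ from the midpoint.
\item A point across a bend is at squared distance at least $12^2+24^2\ge5r^2$.
\item A point on a perpendicular arm of a vertex is at squared distance at least $\min\{19^2+15^2,\,25^2+9^2\}=586$ if the step contains a corner, in which case $r^2=100$. Otherwise it is at distance at least $41$.
\end{itemize}
Since $\gamma<\sqrt5$, every tiling has margin $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
\emph{Covers of $H_\varphi$.} The gadgets partition the vertices of $H_\varphi$. So a vertex cover has size at least the sum of their vertex cover numbers. Call it \emph{tight} if equality holds.

A tight cover contains exactly one literal of each variable, and we declare these literals true. It omits one vertex of each clause. The link below that vertex must be covered by its lower end. If this end is the exit of a crossover, the corresponding entrance is not in the cover, so the next link is also covered by its lower end. Following the wire down, we reach a true literal. Hence $\varphi$ is satisfiable.

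Conversely, let $a$ satisfy $\varphi$. In each variable gadget, take the true literal. In each clause, take all vertices except the first one whose literal is true. In each crossover, take a fixed minimum cover that contains the exit of each wire whose literal is true and the entrance of each wire whose literal is false. Links of true wires are covered from below, and links of false wires from above. So this is a tight cover. Whether it contains a given vertex depends on at most three variables.

\emph{Covers of $G_\varphi$.} A split raises the vertex cover number by exactly one. In one direction, use $v'$ and $v''$ if $v$ is in the cover, and use $v^\circ$ otherwise. In the other direction, a cover contains either $v^\circ$ alone, which we delete, or at least two of the three new vertices, which we replace by $v$.

It follows that every vertex cover of $G_\varphi$ has size at least $\tau_\varphi$, and that equality is possible only if $\varphi$ is satisfiable. Also, each satisfying assignment $a$ gives a cover $U_a$ of size $\tau_\varphi$. Membership of a vertex in $U_a$ still depends on at most three variables.

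\emph{Tilings.} Given a tiling, let $U$ be the set of vertices whose triangles are tiles. Every other tile lies within one chain or one unused corner--port step. Each unused step contains at least one tile. The chain of an edge $\eta$ has at least $2t_\eta-1$ points outside the chosen triangles, so it contains at least $t_\eta$ tiles. If neither end of $\eta$ is in $U$, it has $2t_\eta+1$ such points and contains at least $t_\eta+1$ tiles. The number of tiles is therefore at least
\[
|U|+\#\{\text{edges not covered by }U\}+\sum_\eta t_\eta+\#\{\text{unused ports}\}.
\]
The first two terms sum to at least the vertex cover number of $G_\varphi$. So there are at least $k_\varphi$ tiles, and equality implies that $\varphi$ is satisfiable.

Finally, we define $\mc C_a$. Take the triangles of the vertices in $U_a$. The remaining one or two points of each unused step form one tile. If exactly one end of $\eta$ is in $U_a$, pair the remaining $2t_\eta$ points of its chain consecutively. If both ends are, make the port $x_1$ a singleton and pair $x_2,\dots,x_{2t_\eta-1}$ consecutively. Ports have potential zero, so this is a tiling, and it has exactly $k_\varphi$ tiles.

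Distinct non-adjacent points never share a tile. Whether two adjacent points do is determined by the membership in $U_a$ of at most two vertices, and hence by at most six variables of $a$.
\end{proof}

\end{document}
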